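\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fmu}{f_{\mu,W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conj}{\mathrm{H}}

\title{A short proof of the minimizer theorem for\\
weighted trace-penalty minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted trace-penalty minimization (WTPM) computes the $p$ lowest eigenpairs
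of a symmetric matrix $A$ by minimizing
$\frac12\tr(X^\top AX)+\frac\mu4\fnorm{X^\top X-W}^2$. Suppose that $\mu>0$
and that $W$ is diagonal, with strictly decreasing entries larger than
$\lambda_p/\mu$, where $\lambda_p$ is the $p$-th smallest eigenvalue of $A$.
The theorem of Gao, Li, and Shen states that the global minimizers then
consist of the scaled lowest eigenvectors, in order. A short proof is given
here. One explicit formula yields a direction of negative curvature at every
other stationary point, so the same few lines also exclude spurious local
minima. They cover the permuted stationary points, which the original saddle
point argument omits. No eigenvalue gap is required, and the proof applies
unchanged to Hermitian matrices.
\end{abstract}

\noindent\textbf{Key words.} Eigensolver, Weighted Trace-Penalty
Minimization, Global Minimizer, Strict Saddle Point

\smallskip
\noindent\textbf{MSC codes.} 65F15, 90C26

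\section{Introduction}

The ground state and the first excited states of a discretized Hamiltonian
solve the extreme eigenvalue problem
\begin{equation}\label{eq:eig}
    Av_j=\lambda_jv_j,\qquad j=1,2,\dots,p,
\end{equation}
where $A\in\bbR^{n\times n}$ is symmetric and $\lambda_1\leqslant\dots
\leqslant\lambda_p$ are its smallest eigenvalues. In full configuration
interaction $n$ is so large that orthogonalizing the iterates is a serious
expense. This motivates optimization models whose minimizers solve
\eqref{eq:eig} without any constraint.

Optimization models for \eqref{eq:eig} fall into two families. The first is
invariant under rotations of the columns and determines only an eigenspace. It
contains trace-penalty minimization~\cite{WYLZ}, orbital
minimization~\cite{LT}, and their variants with normalized
columns~\cite{CLLL}. The second uses distinct weights to single out the
eigenvectors, an idea found in Brockett's work on sorting flows~\cite{Bro}.
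Examples are the principal and minor component flow of Manton, Helmke, and
Mareels~\cite{MHM}, the weighted subspace-search eigensolver~\cite{NMF}, and
nonuniformly regularized linear autoencoders~\cite{BLSG}. Gao, Li, and
Shen~\cite{GLS} added to this family the weighted trace-penalty minimization
(WTPM) model
\begin{equation}\label{eq:wtpm}
    \min_{X\in\bbR^{n\times p}}\ \fmu(X)
    =\frac12\tr(X^\top AX)+\frac\mu4\fnorm{X^\top X-W}^2,
\end{equation}
with $\mu>0$ and $W=\diag(w_1,\dots,w_p)$. Their main theorem
\cite[Theorem~2.2]{GLS} identifies the global minimizers when
$w_1>\dots>w_p>\lambda_p/\mu$ and $\lambda_1,\dots,\lambda_p$ are simple
eigenvalues: the $j$-th column is $\pm\sqrt{w_j-\lambda_j/\mu}\,v_j$, where
$v_j$ has unit length.

The proof in \cite{GLS} classifies the stationary points and compares their
objective values in three stages. It rules out zero columns, then rules out
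eigenvalues above $\lambda_p$, and finally sorts the remaining eigenvalues by
the rearrangement inequality. Spurious local minima are the subject of a
second argument \cite[Theorem~2.3]{GLS}, which is split according to rank and
omits the points whose columns are the right eigenvectors in the wrong order.
One can also compute the minimum value from von Neumann's trace
inequality~\cite{Mir}. That route moves the sorting step into the cited
inequality, needs its equality case to identify the minimizers, and does not
address local minima.

In this paper one computation replaces the three stages and the second
argument. At a stationary point we take the first column $x_j$ that is wrong,
and a unit eigenvector $v$ that belongs in its place. With $\mu$ scaled to
$1$, the Hessian is negative in the direction
\[
    Z=(w_j-\lambda_j)\,ve_j^\top-x_jv^\top X,
\]
whatever is wrong with $x_j$. We keep the above condition on the weights and
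allow repeated eigenvalues. The only tools are the spectral theorem, the
Cauchy--Schwarz inequality, and the existence of a minimizer.

The model and its minimizer theorem are due to \cite{GLS}, as is the
description of stationary points that we reprove in Lemma~\ref{lem:stat}. The
first term of $Z$ is a multiple of the test direction used there, which is
familiar from the rank-one problem~\cite{LLW}. Exchanging two misordered
columns is a standard test under orthogonality constraints, where it is
treated as a separate case; see \cite[Theorem~III.2]{LTW} and, for a related
problem, \cite{WCJB}. Our contribution is the choice of coefficients that
merges the two tests for \eqref{eq:wtpm} and makes the curvature factor into
terms of known sign.

Section~\ref{sec:analysis} contains the proof, followed by brief treatments
of the Hessian at a minimizer and of Hermitian matrices.
Section~\ref{sec:conclusion} closes the paper.

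\section{Model Analysis}\label{sec:analysis}

The whole proof is in Section~\ref{sec:stationary}.
Sections~\ref{sec:hessian} and~\ref{sec:hermitian} are supplements and are
not used in it.

Let $1\leqslant p\leqslant n$, and let $A\in\bbR^{n\times n}$ be symmetric
with eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_n$. We write $x_j$
for the columns of $X$, $e_j$ for the coordinate vectors of $\bbR^p$, and
$\ip YZ=\tr(Y^\top Z)$.

\begin{assumption}\label{as:W}
$\mu>0$, and $W=\diag(w_1,\dots,w_p)$ satisfies
$w_1>w_2>\dots>w_p>\lambda_p/\mu$.
\end{assumption}

Dividing the objective by $\mu$ replaces $A$ by $A/\mu$ and $\mu$ by $1$.
All proofs are therefore written for $\mu=1$, with $f=f_{1,W}$.

\subsection{Stationary Points}\label{sec:stationary}

Put $D=W-X^\top X$. Expanding the square in \eqref{eq:wtpm} gives
\[
    f(X+Z)-f(X)=\ip{Z}{AX-XD}+\tfrac12\ip{Z}{AZ-ZD}
    +\tfrac14\fnorm{X^\top Z+Z^\top X+Z^\top Z}^2 .
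\]
Thus $X$ is stationary exactly when $AX=XD$, and the quadratic form of the
Hessian at $X$ is
\begin{equation}\label{eq:q}
    q(Z)=\ip{Z}{AZ-ZD}+\tfrac12\fnorm{X^\top Z+Z^\top X}^2 .
\end{equation}
A stationary point is a \emph{strict saddle} if $q(Z)<0$ for some $Z$. Such a
point is not a local minimizer.

\begin{lemma}[Stationary Points]\label{lem:stat}
Let Assumption~\ref{as:W} hold with $\mu=1$, and let $X$ be stationary. Then
the columns of $X$ are pairwise orthogonal, $D=\diag(d_1,\dots,d_p)$, and
\[
    Ax_j=d_jx_j,\qquad \norm{x_j}^2=w_j-d_j .
\]
\end{lemma}

\begin{proof}
The equation $AX=XD$ says that $(A+XX^\top)x_j=w_jx_j$ for each $j$. Since
$A+XX^\top$ is symmetric and the $w_j$ are distinct, the columns are
orthogonal. Hence $D=W-X^\top X$ is diagonal, and both formulas follow.
\end{proof}

It remains to show that $d_j=\lambda_j$ for every $j$ at a minimizer.

\begin{theorem}[Global Minima]\label{thm:main}
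Under Assumption~\ref{as:W}, the global minimizers of \eqref{eq:wtpm} are
exactly the matrices
\begin{equation}\label{eq:min}
    X^*=(s_1v_1,\dots,s_pv_p),\qquad s_j=\sqrt{w_j-\lambda_j/\mu},
\end{equation}
where $v_1,\dots,v_p$ are orthonormal and $Av_j=\lambda_jv_j$. Every other
stationary point is a strict saddle. In particular, every local minimizer is
global.
\end{theorem}

\begin{proof}
Let $X$ be stationary and not of the form \eqref{eq:min}. By
Lemma~\ref{lem:stat} there is a first index $j$ with $d_j\neq\lambda_j$. The
columns $x_1,\dots,x_{j-1}$ are nonzero orthogonal eigenvectors for
$\lambda_1,\dots,\lambda_{j-1}$, so the least eigenvalue of $A$ on their
orthogonal complement is $\lambda_j$. Let $v$ be a unit eigenvector for
$\lambda_j$ in that complement, and set
\[
    a=X^\top v,\qquad \delta=d_j-\lambda_j,\qquad
    \alpha=w_j-\lambda_j=\norm{x_j}^2+\delta>0 .
\]
Here $\delta>0$, because either $x_j$ is an eigenvector in the same
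complement, or $x_j=0$ and $\delta=\alpha$.

Transposing $AX=XD$ gives $Da=X^\top Av=\lambda_ja$, whence $a_j=0$. Also
$a_1=\dots=a_{j-1}=0$ by the choice of $v$. Since $w_k<w_j$ for $k>j$, it
follows that, unless $a=0$,
\[
    \norm a^4=(v^\top Xa)^2\leqslant\norm{Xa}^2
    =a^\top(W-\lambda_jI)a<\alpha\norm a^2 .
\]
So $\norm a^2<\alpha$ in any case. For $Z=\alpha ve_j^\top-x_ja^\top$ we have
\[
    AZ-ZD=-\delta\,(\alpha ve_j^\top+x_ja^\top),\qquad
    X^\top Z+Z^\top X=\delta\,(ae_j^\top+e_ja^\top).
\]
Inserting these in \eqref{eq:q} and using $a_j=0$ yields
\begin{equation}\label{eq:key}
    q(Z)=-\delta\bigl(\alpha^2-\norm{x_j}^2\norm a^2\bigr)+\delta^2\norm a^2
    =-\delta\,\alpha\,\bigl(\alpha-\norm a^2\bigr)<0 .
\end{equation}
Thus $X$ is a strict saddle.

Finally, $f(X)\geqslant\sum_k\bigl[\frac12\lambda_1\norm{x_k}^2
+\frac14(\norm{x_k}^2-w_k)^2\bigr]\to\infty$ as $\fnorm X\to\infty$. So a
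global minimizer exists, and by the above it has the form \eqref{eq:min}. All
matrices of this form have the same $X^\top AX$ and $X^\top X$, hence the same
value of $f$.
\end{proof}

If $\lambda_1,\dots,\lambda_p$ are simple eigenvalues of $A$, each $v_j$ is
unique up to sign and \eqref{eq:min} lists $2^p$ points. This gives
Theorems~2.2 and~2.3 of \cite{GLS}. For repeated eigenvalues,
Theorem~\ref{thm:main} gives the description of the minimizers outlined in
\cite[Remark~1]{GLS}, without the condition $\lambda_p<\lambda_{p+1}$ imposed
there.

The direction $Z$ has a simple meaning. Its first term brings $v$ into column
$j$. Its second term brings $x_j$ into those columns that currently contain
$v$, and it vanishes by itself if there are none or if $x_j=0$. This is why
zero columns, unwanted eigenvectors, and misordered eigenvectors need no
separate treatment.

\begin{remark}
The second term of $Z$ cannot be dropped. Take $\mu=1$ and
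\[
    A=\diag(0,1,2),\qquad W=\diag(3,2),\qquad
    X=\sqrt2\begin{pmatrix}0&1\\1&0\\0&0\end{pmatrix}.
\]
Then $X$ is stationary, with $D=\diag(1,0)$ and $A+XX^\top=\diag(2,3,2)$.
Every perturbation of a single column has positive curvature, since for
$z\neq0$
\[
    q(ze_j^\top)=z^\top(A+XX^\top-d_jI)z+(x_j^\top z)^2>0 .
\]
The proof of \cite[Theorem~2.3]{GLS} assumes that a nonoptimal stationary
point is orthogonal to one of $v_1,\dots,v_p$, which fails here. Formula
\eqref{eq:key} applies with $j=1$, $\delta=1$, $\alpha=3$, $\norm a^2=2$, and
gives $q(Z)=-3$.
\end{remark}

\subsection{Hessian Operator}\label{sec:hessian}

For completeness we read off from \eqref{eq:q} the condition number found in
\cite[Theorem~2.4]{GLS}. The block decomposition is the one used there.

\begin{proposition}\label{prop:hess}
Let Assumption~\ref{as:W} hold, $p<n$, and
$\lambda_1<\dots<\lambda_p<\lambda_{p+1}$. For $i<j\leqslant p$ put
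\[
    M_{ij}=\begin{pmatrix}\mu w_i-\lambda_j&\mu s_is_j\\
    \mu s_is_j&\mu w_j-\lambda_i\end{pmatrix}.
\]
At a global minimizer the Hessian of $\fmu$ is positive definite, with
condition number
\[
    \frac{\max\bigl\{\lambda_n-\lambda_1,\ 2(\mu w_1-\lambda_1),\
    \max_{i<j}\lambda_{\max}(M_{ij})\bigr\}}
    {\min\bigl\{\lambda_{p+1}-\lambda_p,\ 2(\mu w_p-\lambda_p),\
    \min_{i<j}\lambda_{\min}(M_{ij})\bigr\}},
\]
where the terms containing $M_{ij}$ are absent if $p=1$.
\end{proposition}

\begin{proof}
Complete the vectors in \eqref{eq:min} to an orthonormal eigenbasis
$v_1,\dots,v_n$ and write $Z=\sum z_{ij}v_ie_j^\top$. As
$D=\diag(\lambda_1,\dots,\lambda_p)$, formula \eqref{eq:q} becomes
\[
    q(Z)=\sum_{i\leqslant n,\,j\leqslant p}(\lambda_i-\lambda_j)z_{ij}^2
    +\frac12\sum_{i,j\leqslant p}(s_iz_{ij}+s_jz_{ji})^2 .
\]
This form is block diagonal. Its blocks are $\lambda_i-\lambda_j$ on $z_{ij}$
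for $j\leqslant p<i$, $2(w_j-\lambda_j)$ on $z_{jj}$, and $M_{ij}$ on
$(z_{ij},z_{ji})$ for $i<j\leqslant p$. The scalar blocks are positive, and
$M_{ij}$ has a positive diagonal and determinant
$(w_i-w_j)(\lambda_j-\lambda_i)>0$. Taking the extreme eigenvalues over all
blocks gives the formula.
\end{proof}

\subsection{Generalization for Hermitian Matrices}\label{sec:hermitian}

For complex matrices, derivatives are taken with respect to the real inner
product $\ip YZ=\operatorname{Re}\tr(Y^\conj Z)$.

\begin{theorem}\label{thm:complex}
Let $A\in\bbC^{n\times n}$ be Hermitian and let Assumption~\ref{as:W} hold.
The global minimizers of
$\frac12\tr(X^\conj AX)+\frac\mu4\fnorm{X^\conj X-W}^2$ over
$\bbC^{n\times p}$ are exactly the matrices \eqref{eq:min} with orthonormal
$v_j\in\bbC^n$ satisfying $Av_j=\lambda_jv_j$. Every other stationary point
is a strict saddle.
\end{theorem}

\begin{proof}
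Replace each transpose in Section~\ref{sec:stationary} by the conjugate
transpose. The matrices $D$ and $A+XX^\conj$ are Hermitian, the numbers
$d_j$, $\delta$, $\alpha$, and $v^\conj Xa=\norm a^2$ are real, and every
step holds as written.
\end{proof}

When $\lambda_1,\dots,\lambda_p$ are simple, each $v_j$ is unique up to a
phase, and we recover \cite[Theorem~2.6]{GLS}.

\section{Conclusion}\label{sec:conclusion}

For strictly decreasing weights above $\lambda_p/\mu$, the minimizers of WTPM
are determined by two observations. The columns of a stationary point are
orthogonal because they lie in different eigenspaces of one symmetric matrix,
and the first wrong column produces the negative curvature \eqref{eq:key}.
Together they give both the global minimizer theorem and the absence of
spurious local minima.

The argument concerns exact stationary points only. Since the direction $Z$
is explicit, it would be natural to look for a version of \eqref{eq:key} at
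points of small gradient, as a step toward iteration bounds for first-order
methods on \eqref{eq:wtpm}.

\begin{thebibliography}{99}

\bibitem{BLSG}
{\sc X.~Bao, J.~Lucas, S.~Sachdeva, and R.~Grosse}, {\em Regularized linear
autoencoders recover the principal components, eventually}, 2020,
arXiv:2007.06731.

\bibitem{Bro}
{\sc R.~W. Brockett}, {\em Dynamical systems that sort lists, diagonalize
matrices, and solve linear programming problems}, Linear Algebra and its
Applications, 146 (1991), pp.~79--91.

\bibitem{CLLL}
{\sc H.~Chen, Y.~Li, B.~Lu, and J.~Lu}, {\em Landscape analysis of excited
states calculation over quantum computers}, 2025, arXiv:2512.16539.

\bibitem{GLS}
{\sc W.~Gao, Y.~Li, and H.~Shen}, {\em Weighted trace-penalty minimization
for full configuration interaction}, 2023, arXiv:2301.07270. Theorem numbers
and comments on proofs refer to the arXiv version.

\bibitem{LTW}
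{\sc S.~Li, G.~Tang, and M.~B. Wakin}, {\em Landscape correspondence of
empirical and population risks in the eigendecomposition problem}, 2021,
arXiv:2106.06574.

\bibitem{LLW}
{\sc Y.~Li, J.~Lu, and Z.~Wang}, {\em Coordinatewise descent methods for
leading eigenvalue problem}, SIAM Journal on Scientific Computing, 41 (2019),
pp.~A2681--A2716.

\bibitem{LT}
{\sc J.~Lu and K.~Thicke}, {\em Orbital minimization method with $\ell^1$
regularization}, Journal of Computational Physics, 336 (2017), pp.~87--103.

\bibitem{MHM}
{\sc J.~H. Manton, U.~Helmke, and I.~M.~Y. Mareels}, {\em A dual purpose
principal and minor component flow}, Systems \& Control Letters, 54 (2005),
pp.~759--769.

\bibitem{Mir}
{\sc L.~Mirsky}, {\em A trace inequality of John von Neumann}, Monatshefte
f\"ur Mathematik, 79 (1975), pp.~303--306.

\bibitem{NMF}
{\sc K.~M. Nakanishi, K.~Mitarai, and K.~Fujii}, {\em Subspace-search
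variational quantum eigensolver for excited states}, Physical Review
Research, 1 (2019), p.~033062.

\bibitem{WCJB}
{\sc P.~Wang, P.~Chen, R.~Jiang, and L.~Balzano}, {\em On the benign
optimization landscape and geometry of heteroscedastic probabilistic PCA},
2026, arXiv:2606.27189.

\bibitem{WYLZ}
{\sc Z.~Wen, C.~Yang, X.~Liu, and Y.~Zhang}, {\em Trace-penalty minimization
for large-scale eigenspace computation}, Journal of Scientific Computing, 66
(2016), pp.~1175--1203.

\end{thebibliography}
\end{document}
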